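# Limits of mesh estimators for pricing Bermudan options on assets with jumps

Claude

*Autonomous unpublished manuscript*

Avramidis and Matzinger (2004) showed that the stochastic mesh estimator converges at a polynomial rate in the number $b$ of points per stage, and suggested that enhanced meshes could do well at moderate $b$. We bound what a mesh can achieve with arbitrary points and arbitrary non-negative weights, provided that these are chosen independently of the payoff. Consider $d$ independent assets whose log-prices have the law of a given Lévy process with jumps, and $T$ equally spaced exercise dates. Unless $b$ is exponential in $\min\{d,T\}$, every such mesh has error at least a constant times $(\log\log b)^{-2}$ for some payoff with values in $[0,1]$. When $d\ge T$ and $b=\exp(T^\alpha)$, with $0<\alpha<1$ fixed, this is sharp up to the power: we construct a mesh whose error for all such payoffs is at most $(\log\log b)^{-1/2+o(1)}$.

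## 1 Introduction

Bermudan options on many assets are hard to price by dynamic programming. A grid has size exponential in the number $d$ of assets. The random tree of Broadie and Glasserman (1997) is insensitive to $d$, but has size exponential in the number $T$ of exercise dates. The stochastic mesh of Broadie and Glasserman (2004) aims to avoid both costs by keeping $b$ points at each date and linking consecutive dates by weights.

Avramidis and Matzinger (2004) proved, under moment conditions on likelihood ratios, that the mesh error is of order $b^{-\gamma}$ with high probability for every $\gamma<1/4$. They also observed a large and persistent bias, and suspected that the constant in their bound grows quickly with $d$. They concluded that enhanced mesh algorithms might nevertheless be accurate at small sample sizes.

Later work improved the upper bounds. Agarwal and Juneja (2013) and Kusuoka and Morimoto (2014) studied convergence rates. Belomestny, Kaledin and Schoenmakers (2020) obtained mean error of order $b^{-1/2}$ for a truncated problem, with a complexity bound that is exponential in $d$. Pflug and Pichler (2026) give recent bounds for quantized and random trees. The lower bounds closest to our question concern specified procedures: regression (Glasserman and Yu, 2004), conditionally sampled trees (Reaiche, 2016) and sampled Euler recursions (Javeed and Milz, 2026). They leave open whether better points and weights could remove the difficulty.

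We show that they cannot when the assets have jumps. We allow any random placement of points and any non-negative weights, chosen with knowledge of the model but independently of the payoff. For independent, identically distributed Lévy log-prices with jumps and payoffs in $[0,1]$, the worst-case error is at least $c/(\log\log b)^2$ until $b$ is exponential in $\min\{d,T\}$. At a small fixed accuracy $\varepsilon$, with $d\ge T$ and $T$ large, the mesh needs at least $T^{\exp(c/\sqrt\varepsilon)}$ points. A stronger bound holds in a model that satisfies the moment conditions of Avramidis and Matzinger.

One might expect the error to stay above a constant until $b$ is exponential. This is false. For every random walk, every $\alpha\in(0,1)$ and large $T$, we construct a mesh of size $\exp(T^\alpha)$ with error at most $(\log T)^{-1/2+o(1)}$ for payoffs in $[0,1]$, in every dimension.

The obstruction is specific to meshes. The nested simulation method of Chen and Goldberg (2018, Corollary 2) attains accuracy $(\log T)^{-3}$ with $\exp(O(\log^6T))$ simulated paths. In our models with $d\ge T$, a mesh needs $\exp(cT)$ points for that accuracy.

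Section 2 defines the models and the class of meshes. Section 3 proves the lower bound, Section 4 gives the construction, and Section 5 concludes.

## 2 Background

### 2.1 Bermudan option pricing

Let $S_0=0,S_1,\dots,S_T$ be a time-homogeneous Markov chain in $\mathbb R^d$ with $r$-step transition operator $P_r$. A *payoff* is a measurable function $h(t,x)$ with values in $[0,1]$, already discounted. The price is $q=q_0(0)$, where
$$q_{T+1}=0,\qquad q_t(x)=\max\{h(t,x),P_1q_{t+1}(x)\}.$$
We consider two models.

*Jump model.* Let $L$ be a real Lévy process with Lévy measure $\nu\ne0$, possibly with a Brownian part. The log-prices are $S_t=(L^1_{t/T},\dots,L^d_{t/T})$, where the $L^a$ are independent copies of $L$. The jump-diffusion of Merton (1976) is an example. Fix $\theta$ with $\int(1-\cos\theta x)^2\nu(dx)>0$.

*Regime model.* Take $L$ to be a unit-rate Poisson process, take $\theta=\pi$, and reduce each coordinate modulo 2. This gives $d$ independent two-state factors. All transition probabilities are positive, so conditions (5)–(8) of Avramidis and Matzinger (2004) hold, with densities relative to counting measure. In this model, mesh points lie in $\{0,1\}^d$.

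Write $e_\omega(x)=\exp(\mathrm i\langle\omega,x\rangle)$. A *cosine payoff* is a payoff of the form
$$h(t,x)=\operatorname{Re}\{z_t+z_t'e_\omega(x)\},\qquad \omega\in\theta\mathbb Z^d,\quad z_t,z_t'\in\mathbb C.$$
In the jump model, this is a smooth function of one weighted geometric average of the prices. It may oscillate rapidly.

### 2.2 Mesh estimators

A *mesh of size $b$* is a random array consisting of a root at the origin at stage 0, at most $b$ points $x_t^j$ at each later stage, and weights $w_t(j,k)\ge0$. Its law may depend on the model, but not on the payoff. The estimator $\hat q$ is the value at the root of the recursion
$$\hat q_T(j)=h(T,x_T^j),\qquad \hat q_t(j)=\max\Big\{h(t,x_t^j),\sum_k w_t(j,k)\hat q_{t+1}(k)\Big\}.$$

We assume neither independence of the points nor normalization of the weights. The definition includes the stratified and self-normalized meshes, low-discrepancy meshes, random trees and quantization trees. It excludes signed weights, sampling tuned to the payoff, and modified recursions such as that of Avramidis and Hyden (1999).

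A mesh is *$\varepsilon$-accurate* for a class of payoffs if
$$\mathrm E\min\{|\hat q-q|,1\}\le\varepsilon$$
for each payoff in the class. A bound $\mathrm P\{|\hat q-q|>\varepsilon/2\}\le\varepsilon/2$ implies this, so our lower bound also limits guarantees stated in probability.

## 3 Lower bound results

**THEOREM 1** *In either model there is $c>0$, depending only on the law of $L$ and on $\theta$, with the following property. Let $N=\min\{d,T\}\ge1/c$ and $0<\varepsilon\le c$. Every mesh of size $b$ that is $\varepsilon$-accurate for the cosine payoffs satisfies*
$$\log b\ \ge\ c\,n_*\log\frac{eN}{n_*},\qquad
n_*=\begin{cases}\min\{N,\exp(c/\sqrt\varepsilon)\}&\text{in the jump model},\\ \min\{N,\exp(c/\varepsilon)\}&\text{in the regime model}.\end{cases}$$

We will follow a random path through the mesh and bound the entropy of its last point. Accuracy forces the path to make many jumps, at different times and in different assets. It also prevents the path from announcing these jumps in advance, since an option holder could exploit the warning. Each jump therefore reveals new information about the last point. The use of entropy together with an approximate triangle equality over many scales is reminiscent of lower bounds for dimension reduction in $\ell_1$ (Brinkman and Charikar, 2005; Regev, 2013).

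**PROOF** Assume $\varepsilon\le1/4$. Throughout, $C$ denotes constants depending only on the law of $L$ and on $\theta$.

Let $W_{s,t}$ be the product of the weight matrices from stage $s$ to stage $t$. Functions on $\mathbb R^d$ are evaluated at the mesh points. Put
$$\mu_t=W_{0,t},\qquad Z_t=\mu_t1,\qquad u_t=W_{t,T}1.$$
The number $Z_t$ is the estimate for the payoff that is 1 at stage $t$ and 0 elsewhere. Hence the event $G_t=\{|Z_t-1|\le1/2\}$ has probability at least $1-2\varepsilon$.

Define $\mathrm P^*$ by conditioning the mesh on $G_T$ and then drawing a path $j_0,\dots,j_T$ with probability $Z_T^{-1}\prod_tw_t(j_t,j_{t+1})$. Let $X_t=x_t^{j_t}$, and let $\mathcal G_t$ be generated by the whole mesh and $j_0,\dots,j_t$. Given the mesh, $j_s$ has distribution $\mu_su_s/Z_T$, and
$$\mathrm E^*[\phi(X_t)\mid\mathcal G_s]=\frac{W_{s,t}(u_t\phi)(j_s)}{u_s(j_s)}.\tag{1}$$
For $s\le t$ and $\omega\in\theta\mathbb Z^d$, define
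$$\delta_{s,t}(\omega)=\big|\mathrm E^*[e_\omega(X_t)\mid\mathcal G_s]-P_{t-s}e_\omega(X_s)\big|.$$

**CLAIM 1** *Let $0<\eta<1$ and $A_t=\{u_t(j_t)\le1+\eta/8\}$. Then*
$$\mathrm E^*\delta_{s,t}(\omega)\le C\varepsilon,\tag{2}$$
$$\mathrm P^*(A_t^c)\le C\varepsilon/\eta,\qquad
\mathrm P^*\{\text{for some }t,\ A_t\text{ holds and }\delta_{t,T}(\omega)>\eta\}\le C\varepsilon/\eta.\tag{3}$$

**PROOF OF CLAIM 1** Let $\phi$ be one of the four functions $\frac12(1\pm\cos\langle\omega,x\rangle)$ and $\frac12(1\pm\sin\langle\omega,x\rangle)$. For $s<t$, consider three cosine payoffs, each zero at the stages not mentioned:

- the first pays $\phi$ at stage $t$;
- the second pays $P_{t-s}\phi$ at stage $s$;
- the third offers both.

Their prices are equal. Twice the third estimate minus the other two is $\mu_s|W_{s,t}\phi-P_{t-s}\phi|$. On $G_s\cap G_t$ all three estimates lie in $[0,3]$. Therefore
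$$\mathrm E\big[1_{G_s\cap G_t}\,\mu_s|W_{s,t}\phi-P_{t-s}\phi|\big]\le12\varepsilon.\tag{4}$$
Taking $\phi=1$ and $t=T$ gives
$$\mathrm E\big[1_{G_s\cap G_T}\,\mu_s|u_s-1|\big]\le12\varepsilon.\tag{5}$$

By (1), the mean of $|\mathrm E^*[\phi(X_t)\mid\mathcal G_s]-P_{t-s}\phi(X_s)|$, given the mesh, is at most
$$Z_T^{-1}\big(\mu_s|W_{s,t}\phi-P_{t-s}\phi|+\mu_t|u_t-1|+\mu_s|u_s-1|\big).$$
We have $Z_T\ge1/2$ on $G_T$, $\mathrm P(G_T)\ge1/2$, and $\mathrm P^*(G_s^c\cup G_t^c)\le8\varepsilon$. Thus (4) and (5) give (2). The first bound in (3) follows from (5), because $u\le16|u-1|/\eta$ when $u>1+\eta/8$.

For the second bound, compare the payoff $h(t,\cdot)=P_{T-t}\phi$, available at every stage, with the payoff $\phi$, available only at $T$. Again the prices are equal. Call a point at stage $t$ *favorable* if at that point
$$P_{T-t}\phi-W_{t,T}\phi\ge\eta u_t/8.$$
The first estimate is at least the weighted value of stopping at the first favorable point, or at $T$ if there is none. It therefore exceeds the second estimate by at least
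$$(\eta/8)\,Z_T\,\mathrm P^*\{\text{the path meets a favorable point}\mid\text{mesh}\}.$$
By accuracy, the path meets a favorable point with probability at most $C\varepsilon/\eta$.

If it meets none and $A_t$ holds, then (1) gives
$$\mathrm E^*[\phi(X_T)\mid\mathcal G_t]\ge P_{T-t}\phi(X_t)-\eta/4.$$
The four functions $\phi$ form two pairs, each summing to 1. When this inequality holds for all four, each difference has absolute value at most $\eta/4$, so $\delta_{t,T}(\omega)\le\eta$. □

We now fix a window of dates. Let $\Lambda\ge2$ be a large integer, to be chosen later; the constants $C$ do not depend on it. Let $n=2^J$ with $J\ge1$, and let $\ell$ be a power of two with
$$\Lambda T/N\le\ell\le T/(\Lambda^2n).\tag{6}$$
The window consists of the $n$ *steps* between the dates $t_i=T-2n\ell+i\ell$, $0\le i\le n$.

Form $D=\Lambda^3n$ disjoint *baskets*, each containing $g=\lfloor T/(\Lambda^2n\ell)\rfloor$ assets. This is possible since $Dg\le\Lambda T/\ell\le d$. Let $Y_t^a$ be the sum of the coordinates of $X_t$ in basket $a$. In the model, the increment of such a sum over one step has the law of $L_\Delta$ (modulo 2 in the regime model), where $\Delta=g\ell/T$. Note that
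$$n\Delta\le\Lambda^{-2},\qquad \Lambda/2\le D\Delta\le\Lambda.\tag{7}$$

Put $v(x)=\sin^2(\theta x/2)$, so that $v(x)^2=v(x)-v(2x)/4$. By the Lévy–Khintchine formula, there are $\beta_1,\beta_2\ge0$ such that
$$\mathrm Ev(kL_s)=\beta_ks+O(s^2)\quad(k=1,2),\qquad
\beta:=\beta_1-\beta_2/4=\int v^2\,d\nu>0.\tag{8}$$
The Brownian contribution cancels in $\beta$. This is where jumps are needed.

For an interval $I$ of $r$ consecutive steps, let $y_a(I)$ be the increment of $Y^a$ over $I$. Let $\tilde y_1,\dots,\tilde y_D$ be independent copies of $L_{r\Delta}$, independent of the mesh and the path.

**CLAIM 2** *Suppose $I$ starts at date $s$. Let $p>0$, let $k\in\{1,2\}$, and let $z\in[0,1]^D$ be $\mathcal G_s$-measurable. Put*
$$F(y)=\exp\Big(-p\sum_a\big[z_a+(1-z_a)v(ky_a)\big]\Big).$$
*Then $\mathrm E^*\big|\mathrm E^*[F(y(I))-F(\tilde y)\mid\mathcal G_s]\big|\le C\varepsilon$.*

**PROOF OF CLAIM 2** We have
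$$F(y)=e^{-pD}\exp\Big(p\sum_a(1-z_a)\big(\tfrac12+\tfrac14e^{\mathrm ik\theta y_a}+\tfrac14e^{-\mathrm ik\theta y_a}\big)\Big).$$
Expanding the exponential gives a Fourier series in the increment of $X$, with frequencies in $\theta\mathbb Z^d$. Its coefficients are non-negative and $\mathcal G_s$-measurable. Each is at most its value for $z=0$, and those values are deterministic and sum to 1. Apply (2) term by term. □

For $I$ of length $r$, define $V_k(I)=(Dr\Delta)^{-1}\sum_av(ky_a(I))$. Call $I$ *regular* if
$$|V_k(I)-\beta_k|\le\min\{1,\beta/4\},\qquad k=1,2.$$
For a regular interval,
$$\max_av(y_a(I))\ge\frac{\sum_av(y_a(I))^2}{\sum_av(y_a(I))}
=\frac{V_1(I)-V_2(I)/4}{V_1(I)}\ge\kappa:=\frac{\beta}{2(\beta_1+1)}.\tag{9}$$
For consecutive intervals $I^-,I^+$, each of length $r$, define their *overlap* by
$$O=(Dr\Delta)^{-1}\sum_av(y_a(I^-))\,v(y_a(I^+)).$$

**CLAIM 3** *For intervals of length $r$,*
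$$\mathrm P^*\{I\text{ is not regular}\}\le C\Big(\varepsilon+\frac1{\Lambda r}+\frac r{\Lambda^2n}\Big),\tag{10}$$
$$\mathrm E^*\big[O\,1\{I^-,I^+\text{ regular}\}\big]\le C\Big(\varepsilon+\frac r{\Lambda^2n}\Big).\tag{11}$$

**PROOF OF CLAIM 3** Let $\tilde V_k$ be computed from $\tilde y$. By independence and (8),
$$\mathrm E(\tilde V_k-\beta_k)^2\le C/(Dr\Delta)+Cr\Delta.$$
Expanding the square and using Claim 2 with $z=0$ gives
$$\mathrm E^*(e^{-V_k(I)}-e^{-\beta_k})^2\le C\varepsilon+\mathrm E(\tilde V_k-\beta_k)^2.$$
Markov's inequality and (7) now give (10).

For (11), write $V^\pm=V_1(I^\pm)$, $F_0=e^{-V^--V^+}$ and $F_1=F_0e^O$. Since $0\le O\le V^+$,
$$F_0O\le F_1-F_0\le e^{-V^-}O.$$
As a function of $y(I^+)$, $F_1$ has the form in Claim 2 with $z_a=v(y_a(I^-))$. The function $F_0$ has that form with $z=0$, multiplied by the factor $e^{-V^-}\le1$, which is known at the start of $I^+$. Replacing $y(I^+)$ by $\tilde y$ therefore changes $\mathrm E^*(F_1-F_0)$ by at most $C\varepsilon$.

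After the replacement, the conditional mean of $e^{-V^-}O$ is $e^{-V^-}V^-\mathrm Ev(L_{r\Delta})\le Cr\Delta$. Hence $\mathrm E^*[F_0O]\le C(\varepsilon+r\Delta)$. Finally, $F_0\ge e^{-2\beta_1-2}$ when both intervals are regular. □

Give each step a *mark*: the first basket that maximizes $v(y_a)$ over that step. Let $R(I)$ be the set of marks in $I$, and let $R$ be the set of marks in the whole window. The next claim says that the mesh cannot keep reusing a few baskets.

**CLAIM 4** *In the jump model,*
$$\mathrm E^*|R|\ge n\big(\kappa-CJ\sqrt{\Lambda\varepsilon}-C\Lambda^{-1/2}\big).$$
*In the regime model, $\sqrt{\Lambda\varepsilon}$ can be replaced by $\Lambda\varepsilon$.*

**PROOF OF CLAIM 4** Put $Q(I)=\sum_{a\in R(I)}v(y_a(I))$, so that $Q(I)\le|R(I)|$. By (9) and (10), a single step satisfies
$$\mathrm E^*Q\ge\kappa-C\varepsilon-C/\Lambda.$$

Split an interval $I$ of length $2r$ into halves $I^\pm$, and write $v_a^\pm=v(y_a(I^\pm))$. Since $2\sqrt{v(x)}=|e^{\mathrm i\theta x}-1|$, the triangle inequality gives $v(y_a(I))\ge(\sqrt{v_a^-}-\sqrt{v_a^+})^2$. Hence
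$$Q(I)\ge Q(I^-)+Q(I^+)-2\sum_{a\in R(I)}\sqrt{v_a^-v_a^+}.\tag{12}$$
The last sum has at most $2r$ terms, so it is at most $2r$. By Cauchy–Schwarz and (7), it is also at most $r\sqrt{2\Lambda O}$. Use the second bound when both halves are regular, and the first otherwise. By Claim 3, the mean of the sum is at most
$$Cr\Big(\sqrt{\Lambda\varepsilon}+\frac1{\Lambda r}+\sqrt{\frac r{\Lambda n}}\Big).$$
Now apply (12) to the $n/(2r)$ dyadic intervals of length $2r$, for $r=1,2,4,\dots,n/2$. The first error term occurs at $J$ scales, and the other two form geometric series. This proves the first assertion.

In the regime model $v_a^\pm\in\{0,1\}$. The sum in (12) is then at most $\Lambda rO$, which gives the second assertion. □

Take $\eta=\sqrt\kappa/4$. Call basket $a$ *foreseen* if the second event in (3) occurs with $\omega$ equal to $\theta$ times the indicator vector of that basket. Call a step *useful* if it is regular, $A_t$ holds at both of its endpoints, and its mark is not foreseen.

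Choose one step for each element of $R$. By (3) and (10), the expected number of useful steps is at least
$$\mathrm E^*|R|-CD\varepsilon-Cn(\varepsilon+1/\Lambda).$$
Fix $\Lambda$ large, and then $c_1>0$ small. By Claim 4, this is at least $\kappa n/4$ provided that
$$J\sqrt\varepsilon\le c_1\quad\text{(jump model)},\qquad J\varepsilon\le c_1\quad\text{(regime model)}.\tag{13}$$

Let $M_t^a=\mathrm E^*[e^{\mathrm i\theta Y_T^a}\mid\mathcal G_t]$. Since $T-t_i\le2n\ell$, (7) shows that $P_{T-t_i}$ multiplies the character of a basket by a number within $C\Lambda^{-2}$ of 1. We may assume that $\Lambda$ was chosen to make this at most $\eta$. If step $i$ is useful and has mark $a$, then $M^a$ is within $2\eta$ of $e^{\mathrm i\theta Y^a}$ at both endpoints. By (9),
$$|M^a_{t_i}-M^a_{t_{i-1}}|\ge2\sqrt\kappa-4\eta=\sqrt\kappa.\tag{14}$$

Let $\pi_t$ be the conditional law of $j_T$ given $\mathcal G_t$, and let $H_t$ be its expected entropy. Then $0\le H_t\le\log b$. For $s\le t$, Pinsker's inequality gives
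$$H_s-H_t=\mathrm E^*\sum_j\pi_t(j)\log\frac{\pi_t(j)}{\pi_s(j)}\ge\tfrac12\mathrm E^*\|\pi_t-\pi_s\|_1^2.$$
By (14), $\|\pi_{t_i}-\pi_{t_{i-1}}\|_1\ge\sqrt\kappa$ at each useful step. Consequently
$$H_{T-2n\ell}-H_{T-n\ell}\ge\kappa^2n/8.$$
Different powers of two $\ell$ in (6) give non-overlapping windows, so
$$\log b\ge\frac{\kappa^2n}8\Big\lfloor\log_2\frac N{\Lambda^3n}\Big\rfloor.$$
Choose the largest $J$ satisfying (13) and $2^J\le N/(2\Lambda^3)$. For $c$ small enough, the hypotheses ensure $J\ge1$. The floor is then at least a constant times $\log(eN/n)$. Since $x\log(eN/x)$ is increasing on $(0,N]$, Theorem 1 follows after decreasing $c$. □

**COROLLARY 1** *There are $c,c'>0$, depending only on the law of $L$ and on $\theta$, such that every mesh of size $16\le b<\exp(c\min\{d,T\})$ satisfies*
$$\sup_h\mathrm E\min\{|\hat q-q|,1\}\ge
\begin{cases}c'/(\log\log b)^2&\text{in the jump model},\\ c'/\log\log b&\text{in the regime model},\end{cases}$$
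*where the supremum is over cosine payoffs.*

**PROOF** The range of $b$ implies $N\ge1/c$. Suppose the mesh is $\varepsilon$-accurate. If $\varepsilon>c$, there is nothing to prove. Otherwise Theorem 1 gives $n_*\le c^{-1}\log b<N$. Thus $n_*$ is the exponential term in its definition, and we take logarithms. □

In particular, suppose that some family of meshes is $Ab^{-\gamma}$-accurate for every $b$, with $\gamma>0$ fixed. Taking $b$ just below $e^{cN}$ shows that $A$ must grow exponentially in $\min\{d,T\}$.

## 4 A mesh of subexponential size

Claim 4 loses a little at each scale. We now show that a mesh can exploit this. It can imitate short-term movements with a small, reused pool of increments, and periodically replace them by one fresh long increment.

**THEOREM 2** *For each $\alpha\in(0,1)$ there are constants $C_\alpha,T_\alpha$ with the following property. Let $T\ge T_\alpha$, and let $S$ be a random walk with independent, identically distributed increments in any $\mathbb R^d$. There is a mesh of size at most $\exp(T^\alpha)$ such that, for every payoff with values in $[0,1]$,*
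$$\mathrm E|\hat q-q|\le C_\alpha\sqrt{\frac{\log\log T}{\log T}}.$$

This covers the jump model and, on reducing the points modulo 2, the regime model. The construction does not use transition densities.

**PROOF** Notation is local to this proof. Put $K=\lceil\log_2T\rceil$, $m=K^5$, $\Gamma=K^{10}$ and $\delta=\alpha/3$. Write $\|\cdot\|$ for the $L^2$ norm. Constants $C$ now depend only on $\alpha$.

We need three standard facts. The second is the moment bound of Khas'minskii (1959), and the third is the Rademacher–Menshov chaining argument.

**LEMMA 1**

*(a) A supermartingale with values in $[0,1]$ satisfies $\sum_i\|Z_{i+1}-Z_i\|^2\le1$.*

*(b) If $\zeta_i\ge0$ are adapted and $\mathrm E[\sum_{j\ge i}\zeta_j\mid\mathcal F_i]\le1$ for all $i$, then $\mathrm E(\sum_i\zeta_i)^p\le p!$ for integers $p\ge1$.*

*(c) Suppose a sequence of at most $T+1$ random variables $e_i$ satisfies $\sum_I\|\sum_{i\in I}e_i\|^2\le\sigma^2$ for every family of disjoint intervals $I$. Then its largest absolute partial sum has norm at most $(K+1)\sigma$.*

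**PROOF** For (a), sum the inequalities $\|Z_{i+1}-Z_i\|^2\le\|1-Z_{i+1}\|^2-\|1-Z_i\|^2$. For (b), bound the power by $p!\sum_{i_1\le\dots\le i_p}\zeta_{i_1}\cdots\zeta_{i_p}$ and condition successively. For (c), each initial segment is a union of dyadic intervals, with at most one of each length. The largest absolute sum over the dyadic intervals of one length has norm at most $\sigma$. □

In order to iterate the construction, we enlarge the class of recursions. Call a measurable map $\Phi:\mathbb R^d\times[0,1]\to[0,1]$ *admissible* if $\Phi(x,z)\ge z$ and $\Phi$ is non-decreasing and 1-Lipschitz in $z$. The map $\max\{h(t,x),z\}$ is admissible. Admissibility is preserved by translation in $x$, by averaging and by composition in $z$.

Fix a horizon $T'\le T$ and admissible maps $\Phi_t$. Define
$$q_{T'+1}=0,\qquad q_t(x)=\Phi_t(x,P_1q_{t+1}(x)),\qquad a_t=q_t-P_1q_{t+1}\ge0.$$
Then $q_t=\sum_{s\ge t}P_{s-t}a_s$, and $q_t(S_t)$ is a supermartingale with values in $[0,1]$.

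Choose $B$ uniformly among the powers of two in $[T^\delta,T^{2\delta}]$. For large $T$ there are at least $\delta K/2$ choices. Given $B$, choose $U$ uniformly in $\{1,\dots,B\}$. Divide the stages into *blocks* starting at $t_0=0$ and at those dates $t_i=U+(i-1)B$, $i\ge1$, that are at most $T'$. For the last block, put $t_{i+1}=T'+1$.

Draw a *pool* of independent increments $\xi_{j,l}$, for $1\le j\le B$ and $1\le l\le m$, independently of $S$. Let $l_{ij}$ be further independent variables, uniform on $\{1,\dots,m\}$. Set
$$X_{t_i+r}=S_{t_i}+\sum_{j=1}^r\xi_{j,l_{ij}},\qquad 0\le r<t_{i+1}-t_i.$$
The same pool serves every block.

Given $(B,U,\xi)$, the states $(S_{t_i},l_{i1},\dots,l_{ir})$ form a Markov chain. Let $\mathcal G_t$ be generated by $(B,U,\xi)$ and this chain up to stage $t$. Define
$$q^*_{T'+1}=0,\qquad q_t^*=\Phi_t\big(X_t,\mathrm E[q_{t+1}^*\mid\mathcal G_t]\big).$$
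Our main task is to prove
$$\mathrm E|q_0^*-q_0(0)|\le C\sqrt{(\log K)/K}.\tag{15}$$

Put $u_t=\mathrm E[\sum_{s\ge t}a_s(X_s)\mid\mathcal G_t]$ and $\chi_t=u_t-q_t(X_t)$. Then $\mathrm E[u_{t+1}\mid\mathcal G_t]=P_1q_{t+1}(X_t)+\chi_t$. By admissibility, for some $\lambda_t\in[0,1]$,
$$q_t^*-u_t=\lambda_t\,\mathrm E[q^*_{t+1}-u_{t+1}\mid\mathcal G_t]-(1-\lambda_t)\chi_t.$$
Backward induction gives $|q_t^*-u_t|\le\mathrm E[\max_{s\ge t}|\chi_s|\mid\mathcal G_t]$. Hence
$$\mathrm E|q_0^*-q_0(0)|\le2\,\mathrm E\max_t|\chi_t|.\tag{16}$$

For $t$ in block $i$, let $f_t=\sum_{s=t}^{t_{i+1}-1}P_{s-t}a_s$, so that $q_t=f_t+P_{t_{i+1}-t}q_{t_{i+1}}$. Then $\chi_t=\chi_t^{(1)}+\chi_t^{(2)}+\chi_t^{(3)}$, where
$$\begin{aligned}
\chi_t^{(1)}&=\mathrm E\Big[\sum_{s=t}^{t_{i+1}-1}a_s(X_s)\Bigm|\mathcal G_t\Big]-f_t(X_t),\\
\chi_t^{(2)}&=\mathrm E\Big[\sum_{i'>i}e_{i'}\Bigm|\mathcal G_t\Big],\qquad e_i:=\chi^{(1)}_{t_i},\\
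\chi_t^{(3)}&=P_{t_{i+1}-t_i}q_{t_{i+1}}(S_{t_i})-P_{t_{i+1}-t}q_{t_{i+1}}(X_t).
\end{aligned}$$
These are the errors from using the pool in the current block, from reusing it later, and from discarding the current pool increments. Below, $B$ and $U$ are fixed unless we say otherwise.

**CLAIM 5** $\|\max_t|\chi^{(1)}_t|\|\le C/\sqrt m$.

**PROOF OF CLAIM 5** When $t$ and $t+1=t_i+j$ both lie in block $i$, put
$$\rho_t=\frac1m\sum_lf_{t+1}(X_t+\xi_{j,l})-P_1f_{t+1}(X_t).$$
Let $R_t=\sum_{s=t_i}^{t-1}\rho_s$, and let $R$ be its last value in the block. Then $\chi_t^{(1)}=\mathrm E[R\mid\mathcal G_t]-R_t$.

The first term is a martingale for $(\mathcal G_t)$. The second is a martingale when the rows of the pool are revealed successively, given $S$ and all the choices $l_{ij}$. By Doob's inequality, the maximum of $|\chi_t^{(1)}|$ over the block has norm at most $4\|R\|$.

Let $A_i$ be the sum of $a_s(S_s)$ over block $i$. Since $X_t$ has the law of $S_t$,
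$$\|R\|^2=m^{-1}\mathrm E\operatorname{Var}(A_i\mid S_{t_i})\le m^{-1}\|A_i\|^2.$$
Finally, $\sum_i\|A_i\|^2\le\|\sum_iA_i\|^2\le2$ by Lemma 1(b). □

**CLAIM 6** $\|\max_t|\chi^{(2)}_t|\|\le CK^2/\sqrt m$.

**PROOF OF CLAIM 6** Let $S'$ be an independent copy of the walk, and put
$$G_i=\sum_{0\le r<t_{i+1}-t_i}a_{t_i+r}(S_{t_i}+S'_r),\qquad G=\sum_iG_i.$$
We first bound $\|G\|$. Given $S$ and $S_1',\dots,S_r'$, the conditional mean of the terms of $G$ with offset at least $r$ is
$$H_r=\sum_{i:\ r<t_{i+1}-t_i}f_{t_i+r}(S_{t_i}+S'_r).$$
For fixed $r$, the sequence $(S_{t_i}+S'_r)_i$ has the law of $(S_{t_i+r})_i$. Since $q_t\le1$, Lemma 1(b) gives $\mathrm EH_r^K\le K!$. Thus $\|\max_rH_r\|\le B^{1/K}K\le2K$. Expanding $G^2$ by offsets gives $\mathrm EG^2\le2\mathrm E[G\max_rH_r]$, so $\|G\|\le4K$.

The variable $e_i$ is the average of $G_i$ over the $m^B$ ways of selecting the increments of $S'$ from the rows of the pool, minus $\mathrm E[G_i\mid S]$. Partition these selections into classes of $m$ simultaneous cyclic shifts. Selections in one class use disjoint pool entries and are therefore independent. This is the splitting device of Hoeffding (1963). For every set $I$ of blocks, it gives
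$$\Big\|\sum_{i\in I}e_i\Big\|^2\le\frac1m\Big\|\sum_{i\in I}G_i\Big\|^2.$$
Since $G_i\ge0$, Lemma 1(c) applies with $\sigma=\|G\|/\sqrt m$. The identity
$$\chi_t^{(2)}=\mathrm E\Big[\sum_{i'}e_{i'}\Bigm|\mathcal G_t\Big]-\sum_{i'\le i}e_{i'}$$
and Doob's inequality finish the proof. □

**CLAIM 7** *After averaging over $B$ and $U$, $\mathrm E\max_t|\chi_t^{(3)}|^2\le C(\log K)/K$.*

**PROOF OF CLAIM 7** We use the orthogonal decomposition of Hoeffding (1948). A square-integrable function of independent variables is a sum of orthogonal terms indexed by subsets $D$ of the variables. The term indexed by $D$ depends only on those variables and is centered in each of them.

Apply this to $q_t(S_t)$ as a function of its $t$ increments. Let $\sigma_{t,k}^2$ be the total squared norm of the terms with $|D|=k$. By symmetry these terms have equal norms. Thus Lemma 1(a) gives
$$\sum_{t\ge1}\sum_k\frac kt\sigma_{t,k}^2=\sum_{t\ge1}\mathrm E\operatorname{Var}(q_t(S_t)\mid S_{t-1})\le1.\tag{17}$$

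In the last block, $\chi^{(3)}=0$. For any other block $i$, put $t=t_{i+1}$. Evaluate the decomposition of $q_t$ at the first $t_i$ increments of $S$, followed by $\xi_{j,l_{ij}}$, $j\le t-t_i$. Then $-\chi^{(3)}_{t_i+r}$ is the sum of the terms with $t_i<\max D\le t_i+r$. Call a term *slow* if $D$ has exactly one element greater than $t_i$ and
$$|D|\le2^{\lfloor\log_2t\rfloor}/(\Gamma B).\tag{18}$$

*Terms that are not slow.* Their sum is a martingale in $r$. Put $x=kB/t$. Among the sets of size $k$, the fraction having an element greater than $t_i$ is at most $\min\{1,x\}$. The fraction having two or more is at most $x^2$. If $x\le1/(2\Gamma)$, then (18) holds. The fraction that contributes is therefore at most $x\varphi(x)$, where
$$\varphi(x)=\begin{cases}x,&x\le1/(2\Gamma),\\ \min\{1,1/x\},&x>1/(2\Gamma).\end{cases}$$

Given $B$, each $t\ge1$ starts a block with probability $1/B$. Apply Doob's inequality, sum over blocks, and average over $U$ and $B$. The expected squared maximum of this part is at most
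$$4\sum_{t,k}\frac kt\sigma_{t,k}^2\,\mathrm E\varphi(kB/t).$$
The sum of $\varphi$ along any geometric sequence of ratio 2 is at most $C\log\Gamma$. Hence $\mathrm E\varphi(kB/t)\le C(\log K)/K$, and (17) gives the required bound.

*Slow terms.* Fix $B$ and $U$ again. By symmetry, the sum of these terms is $\sum_{j\le r}g_i(\xi_{j,l_{ij}})$. Here $g_i$ is centered and depends on the first $t_i$ increments of $S$. It vanishes unless the right side of (18) is at least 1, in which case the block has length $B$. For an increment $\zeta$ independent of $S$, we claim that
$$\sum_iB\|g_i(\zeta)\|^2\le1,\qquad \mathrm E\max_ig_i(\zeta)^2\le\frac{CK^3}{\Gamma B}.\tag{19}$$
The first bound follows from $B\|g_i(\zeta)\|^2\le\mathrm E\operatorname{Var}(q_{t_{i+1}}(S_{t_{i+1}})\mid S_{t_i})$ and Lemma 1(a).

For the second, form a walk whose first increment is $\zeta$ and whose later increments are those of $S$. The variables
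$$Z_i=P_{B-1}q_{t_{i+1}}(\zeta+S_{t_i})$$
form a supermartingale with values in $[0,1]$. Consider the indices with $2^p\le t_{i+1}<2^{p+1}$, where $2^p\ge\Gamma B$. For these, $g_i(\zeta)=\Pi Z_i$, where $\Pi$ projects onto the terms that involve the first increment and at most $2^p/(\Gamma B)$ increments in all.

Every linear combination $Z$ of these $Z_i$ is symmetric in the first $2^{p-1}$ increments. Averaging over which of them is distinguished gives
$$\|\Pi Z\|^2\le\frac{2^p/(\Gamma B)}{2^{p-1}}\|Z\|^2=\frac2{\Gamma B}\|Z\|^2.$$
Apply this to the first $Z_i$ in the range and to differences of the $Z_i$. Lemma 1(a) and (c) bound the expected squared maximum over the range by $CK^2/(\Gamma B)$. Summing over $p$ proves (19).

Given $S$ and the pool, the slow sum has mean $\sum_{j\le r}m^{-1}\sum_lg_i(\xi_{j,l})$. By Doob's inequality and the first bound in (19), the expected squared maximum of these means, over all $i$ and $r$, is at most $4/m$.

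Under the same conditioning, the choices $l_{ij}$ are independent. By the inequality of Hoeffding (1963), each centered slow sum is sub-Gaussian with variance proxy at most
$$\Sigma^2=\sum_{j,l}\max_ig_i(\xi_{j,l})^2.$$
There are at most $T+1$ such sums. Their expected squared maximum is therefore at most
$$CK\,\mathrm E\Sigma^2\le CmK^4/\Gamma=C/K.$$
This last estimate is where reuse of the pool is essential. □

Claims 5–7 and (16) prove (15). It remains to build a finite mesh.

We prove the following by induction on $j$. For every increment law and every horizon $T'\le T$ with $T'<T^{j\delta}$, there is a mesh whose weight matrices have row sums 1, whose size is at most $(Tm^{T^{2\delta}})^j$, and whose mean error for every admissible recursion is at most
$$j\big(C\sqrt{(\log K)/K}+T^{-1/2}\big).$$
For $j=0$ the horizon is zero, and the root suffices.

For the induction step, draw $B$, $U$ and the pool. Block $i$ defines an admissible map $\Psi_i(y,z)$: the value at its start when $S_{t_i}=y$ and the continuation value at its end is $z$. This map is computed exactly on the $m$-ary tree of pool choices. If there is only one block, that tree is the mesh.

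Otherwise, $q_0^*=\Psi_0(0,\mathrm E\bar q(S_{t_1}))$, with the expectation over $S_{t_1}$ only. Here $\bar q(y)$ is the value of the recursion $\Psi_1,\Psi_2,\dots$ for the walk started at $y$ with increments distributed as $S_B$. Its horizon is less than $T^{(j-1)\delta}$.

Take the mesh supplied by the induction hypothesis for this walk, independently of the pool. Translate it by each of $T$ independent samples of $S_{t_1}$, and join a new root to these copies with weights $1/T$. Then replace each point by the tree of pool choices for its block, letting every leaf inherit that point's outgoing weights.

The resulting mesh does not depend on the maps $\Phi_t$. Its size has increased by a factor of at most $Tm^B$. Since $\Psi_0$ is 1-Lipschitz, its estimate differs from $q_0^*$, in mean, by at most the inductive error plus $T^{-1/2}$. Adding (15) completes the induction.

Take $j=\lfloor1/\delta\rfloor+1$. The logarithm of the size is at most $CT^{2\alpha/3}\log T$, which is at most $T^\alpha$ for large $T$. This proves Theorem 2. □

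## 5 Conclusion

For independent assets with jumps, no payoff-independent choice of points and non-negative weights gives a polynomial convergence rate with a constant subexponential in $\min\{d,T\}$. The same is true in a model satisfying the assumptions of Avramidis and Matzinger (2004).

When $d\ge T$ and $b=\exp(T^\alpha)$, with $0<\alpha<1$ fixed, the best worst-case error over payoffs in $[0,1]$ lies between $c(\log\log b)^{-2}$ and $(\log\log b)^{-1/2+o(1)}$. In the regime model the lower bound improves to $c/\log\log b$. A modest change in accuracy therefore has a drastic effect on size. For $d\ge T$, error $(\log T)^{-1/3}$ is attainable with $\log b=T^{o(1)}$, whereas error $(\log T)^{-3}$ requires $\log b\ge cT$.

We have not determined the exact power of $\log\log b$, nor matched Theorem 1 for meshes of size polynomial in $T$. The constants are not optimized. The lower bound is a worst case over payoffs, so it makes no assertion about a particular contract such as the maximum call. It also does not cover pure diffusions. In the models it does cover, a uniformly efficient enhancement must adapt to the payoff, allow signed weights, or change the backward recursion.
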